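# Semidefinite Programming after Feature Selection: Exact Phase Diagrams for Rare and Weak Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-class clustering from an $n\times p$ data matrix with standard Gaussian noise and $n=p^\theta$. About $p^{1-\beta}$ features are useful, $1/2<\beta<1$, and each of them has a $\chi^2$-score with mean about $\sqrt{2r\log p}$. For $\beta<1-\theta/2$, feature selection followed by Principal Component Analysis (PCA) has a known phase boundary $r=\rho^*_\theta(\beta)$. We determine how far this boundary moves when the selected features are passed to the semidefinite program (SDP) for sparse PCA.

Without selection, and with the true sparsity as its constraint, the SDP has an all-or-nothing transition at exactly $r=\beta-1/2$. With selection and the best penalty, the boundary is $(\beta-1/2)/2$ for $\beta\le(39-4\sqrt6)/50$ and $(1-\sqrt{1-\beta})^2/3$ for larger $\beta$. This is at most half of $\rho^*_\theta(\beta)$. Below it, the solution puts vanishing weight on the useful features, for every threshold $\sqrt{2q\log p}$ and penalty $\sqrt{2s\log p}$ with $q\ge0$, $s>0$ and $q+s<1$. We also find the exact boundary when the selection is helped by a fixed number of known useful features, and the exact leading constant of the SDP value on pure noise.

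## 1 Introduction

### 1.1 Background

Suppose that we observe
$$X=[x_1,\dots,x_p]=y\mu'+Z\in R^{n\times p}, \tag{1.1}$$
where $Z$ has i.i.d. $N(0,1)$ entries, $\mu$ is sparse, and the class labels $\ell=\mathrm{sgn}(y)$ are to be estimated. Feature $j$ is *useful* if $\mu(j)\ne0$ and *useless* otherwise.

The method of [Wang 2014, Chapter 4] keeps the features with a large score $T_j=(\|x_j\|^2-n)/\sqrt{2n}$ and applies PCA to them. In the rare and weak model of Section 2.1, its phase boundary is
$$\rho^*_\theta(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le(3-\theta)/4,\\ \big(\sqrt{1-\theta}-\sqrt{1-\theta/2-\beta}\big)^2,&(3-\theta)/4<\beta<1-\theta/2.\end{cases}$$
We use the form given in [Jin 2017], since equation (4.2.22) of the thesis has a misprinted sign. The first piece coincides with the detection boundary of Higher Criticism [Donoho 2004].

The standard alternative to marginal selection is the semidefinite relaxation of [d'Aspremont 2007]. Section 6.3.1 of the thesis discusses it and points out that the sharp analysis available there covers only logarithmically many useful features. We ask where the SDP lies in the $(\beta,r)$ plane, and whether feature selection still helps once an SDP is used.

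### 1.2 Methodology

Put $G=(X'X-nI_p)/\sqrt n$. For a matrix $Y$, write $\|Y\|_1=\sum_{i,j}|Y_{ij}|$ and $\|Y\|_{\rm off}=\sum_{i\ne j}|Y_{ij}|$. The procedure has two tuning parameters $(q,s)$. It may also use $m\ge0$ *anchors*, which are features $j_1,\dots,j_m$ with signs $e_1,\dots,e_m$. The main case is $m=0$.

1. **Selection.** For each non-anchor $j$, compute
$$Q_j=\frac{T_j+\sqrt2\,\big|\sum_{l\le m}e_lG_{j_lj}\big|}{\sqrt{2m+1}}.$$
Keep $\hat S=\{j:Q_j\ge\sqrt{2q\log p}\}$. By convention, $q=0$ keeps every non-anchor.

2. **SDP.** With $t=\sqrt{2s\log p}$, let $\hat Y$ maximize
$$F_t(Y)=\langle G,Y\rangle-t\|Y\|_{\rm off}$$
over all $Y\succeq0$ of trace one supported on $\hat S\times\hat S$.

3. **Clustering.** Draw $M=\lceil\log p\rceil$ independent indices with probabilities $\hat Y_{jj}$, and call their set $J$. Let
$$\mathcal N(J)=J\cup\Big\{j\notin J:\sum_{i\in J}G_{ij}^2\ge M\sqrt{\log p}\Big\}.$$
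Let $\hat\ell$ be the sign of the leading left singular vector of the columns in $\mathcal N(J)$.

For $m=0$, Step 1 is the selection rule of the thesis. For $t=0$, Step 2 would be PCA.

### 1.3 Key Idea of the Approach

We show that the useful and the useless features compete for the trace of $\hat Y$, and that the group with the larger SDP value takes almost all of it. The problem is therefore to compute two values.

Join two features when their entry of $G$ exceeds $t$ in absolute value. Up to a factor $p^{o(1)}$, the value of the useless group is the square root of its average degree. The useful group has two regimes. If the penalty is smaller than the mean entry of this group, its value is its size. If the penalty is larger, its value is again the square root of its average degree.

In the second regime $\hat Y$ finds useful features although it is nearly orthogonal to $\mu\mu'$. With $m=0$, this regime gives the best boundary for all $\beta>0.585$.

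The main difficulty is that $n\ll p$. The usual dual certificate is the soft-thresholded matrix $G$, and the dependence among its entries creates large eigenvalues. We remove finitely many spherical harmonics from the thresholding function. This changes each entry by $o(1)$ and eliminates those eigenvalues.

### 1.4 Related Works

Selection followed by PCA was developed in [Wang 2014, Jin 2016, Jin 2017], and an iterative version appears in [Ma 2026]. The SDP was analyzed in [Amini 2009, Berthet 2013] and applied to clustering in [Löffler 2022].

For $k$-sparse signals, [Krauthgamer 2015] showed that the SDP fails for $k\gg\sqrt n$ when $p$ is proportional to $n$. Covariance thresholding [Deshpande 2016] has the rate $k\sqrt{\log(p/k^2)/n}$ when $k^2\lesssim n$. For general $n$, [d'Orsi 2020] proved an SDP guarantee of order $k\sqrt{\log(2+p/k^2+p/n)/n}$ and removed the term $p/n$ with a different, polynomial-based algorithm. These results hold up to unspecified constants, so they do not locate a curve in the $(\beta,r)$ plane. As far as we know, the exact constants below are new.

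Searching over a few anchors goes back to [Alon 1998]. For sparse PCA it is known to gain any constant factor in polynomial time [d'Orsi 2020], and [Novikov 2023] combines it with the SDP. Our contribution on this point is the exact boundary for each number of anchors.

Orthogonal expansions of kernel matrices are used in [Cheng 2013, Fan 2019, Ghorbani 2021]. Lemma 3.2 is a decoupling bound of the kind developed in [Kaushik 2025]. The feasible point in Theorem 3.1(b) follows the usual construction for the Lovász number of a random graph [Juhász 1982, Coja-Oghlan 2005].

### 1.5 Content

Section 2 states the results. Section 3 develops the random matrix theory, and Section 4 proves the all-or-nothing theorem. Section 5 is a discussion, and Section 6 contains the remaining proofs.

We write $L_p$ for a quantity bounded by a fixed power of $\log p$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. "With high probability" means with probability tending to one.

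## 2 Main Results

### 2.1 Rare and weak signal model

Fix $0<\theta<1$, $1/2<\beta<1$ and $r>0$, and let $n=\lfloor p^\theta\rfloor$. In (1.1), the vector $y$ is deterministic, with $\|y\|^2=n$ and $\min_i|y_i|\ge c_0$ for a constant $c_0>0$. The signal is $\mu=\eta b$, where $b\in\{0,\pm1\}^p$ has $k$ nonzero entries and
$$k=p^{1-\beta+o(1)},\qquad \lambda:=\sqrt n\,\eta^2=(1+o(1))\sqrt{4r\log p}. \tag{2.1}$$
The model $ARW(\beta,r,\theta,\delta)$ of [Wang 2014] takes this form after conditioning on $(y,\mu)$ and rescaling $y$. We measure the clustering error by
$$\mathrm{Hamm}(\hat\ell)=\min_\pm n^{-1}\#\{i:\hat\ell_i\ne\pm\ell_i\}.$$

**Definition 2.1.** The *selection level* $a$ is defined as follows.

- $a=0$ means no selection: $m=0$ and $q=0$.
- $a=2m+1$ means Step 1 with a fixed number $m$ of *correct* anchors. These are distinct useful features, chosen independently of $Z$, with $e_l=b_{j_l}$.

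In particular, $a=1$ is $\chi^2$ selection. A tuning is *admissible* if $q\ge0$, $s>0$ and $q+s<1$, with $q=0$ when $a=0$.

The condition $q+s<1$ says that a typical selected useless feature has polynomially many entries above the penalty.

### 2.2 All-or-nothing behavior of the post-selection SDP

Let $S_1$ and $S_0$ be the useful and useless parts of $\hat S$, and let $k_1=|S_1|$. Define the *weight* and the *overlap* of $Y$ by
$$\pi(Y)=\sum_{j\in S_1}Y_{jj},\qquad \mathrm{ov}(Y)=b'Yb/k_1 .$$
Introduce the exponents
$$\kappa=\kappa(q)=1-\beta-(\sqrt q-\sqrt{ar})_+^2,\qquad v_0=\frac{1-q-s}2,$$
$$v_1=\begin{cases}\kappa,&s\le2r,\\ \tfrac12\big[\kappa-(\sqrt s-\sqrt{2r})^2\big],&s>2r.\end{cases}$$

**Theorem 2.1.** *Assume the model of Section 2.1. Fix a level $a$ and an admissible $(q,s)$. There are $c>0$ and a neighborhood of $(q,s)$ such that, with high probability, the following hold for all admissible tunings in the neighborhood and all maximizers $\hat Y$.*

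*(a) If $v_1<v_0$, then $\pi(\hat Y)\le p^{-c}$.*

*(b) If $v_1>v_0$ and $s<2r$, then $\pi(\hat Y)\ge1-p^{-c}$ and $\mathrm{ov}(\hat Y)\ge1-o(1)$.*

*(c) If $v_1>v_0$ and $s>2r$, then $\pi(\hat Y)\ge1-p^{-c}$ and $\mathrm{ov}(\hat Y)\le p^{-c}$.*

*In each of these cases $\max_j\hat Y_{jj}\le p^{-c}$, and the optimal value at $(q,s)$ is $p^{\max(v_0,v_1)+o(1)}$.*

### 2.3 Phase diagram

Let
$$\beta_a=1-\Big(\frac{2a+2+\sqrt{2a+4}}{4a+6}\Big)^2,\qquad 
\rho_a(\beta)=\begin{cases}\dfrac{\beta-1/2}{a+1},&1/2<\beta\le\beta_a,\\[2mm] \dfrac{(1-\sqrt{1-\beta})^2}{a+2},&\beta_a<\beta<1.\end{cases}$$
In particular, $\beta_0=5/9$ and $\beta_1=(39-4\sqrt6)/50\approx0.584$.

**Theorem 2.2 (Possibility).** *Assume the model of Section 2.1 and $r>\rho_a(\beta)$. There is an admissible tuning, depending on $(a,\beta,r)$, for which $\pi(\hat Y)\to1$ in probability. If also $\beta<1-\theta/2$, then $\mathrm{Hamm}(\hat\ell)\to0$ in probability. For $a=2m+1$, this clustering guarantee can be attained without knowing any anchors, by solving at most $(2p)^m$ SDPs.*

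**Theorem 2.3 (Impossibility).** *Assume the model of Section 2.1 and $r<\rho_a(\beta)$. Let $\mathcal K$ be a compact set of admissible tunings at level $a$. There is $c>0$ such that, with high probability, $\pi(\hat Y)\le p^{-c}$ for every tuning in $\mathcal K$ and every maximizer. For any data-driven choice of a tuning in $\mathcal K$, Step 3 gives $\mathrm{Hamm}(\hat\ell)\to1/2$ in probability.*

Wherever $\rho^*_\theta$ is defined, $\rho_1\le\rho^*_\theta/2$. For $\beta\ge3/4$ we have $\rho_1\le\rho^*_\theta/3$. Also $\rho_1<\rho_0$ throughout, so the SDP does not make feature selection redundant.

| $\beta$ | Selection and PCA, $\rho^*_\theta$ | SDP with true sparsity | Tuned SDP, $\rho_0$ | Selection and SDP, $\rho_1$ | One anchor, $\rho_3$ |
|---|---|---|---|---|---|
| 0.55 | 0.050 | 0.050 | 0.050 | 0.025 | 0.0125 |
| 0.64 | 0.140 | 0.140 | 0.080 | 0.053 | 0.032 |
| 0.75 | 0.304 | 0.250 | 0.125 | 0.083 | 0.050 |

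Table 1: Critical values of $r$ for $\theta=0.4$. The SDP with true sparsity is treated in Theorem 2.4.

### 2.4 The SDP with a sparsity constraint

The most common form of the relaxation uses all the features:
$$\mathrm{SDP}(k)=\max\{\langle G,Y\rangle:\ Y\succeq0,\ \mathrm{tr}\,Y=1,\ \|Y\|_1\le k\}. \tag{2.2}$$

**Theorem 2.4.** *Assume the model of Section 2.1, and let $\hat Y$ be any maximizer of (2.2) with the true $k$. If $r>\beta-1/2$, then $\mathrm{ov}(\hat Y)\to1$ in probability. If $r<\beta-1/2$, then $\pi(\hat Y)\to0$ in probability.*

For $\beta\le(3-\theta)/4$, this SDP therefore has exactly the same threshold as selection followed by PCA.

**Theorem 2.5.** *Let $\mu=0$. Suppose that $n\ge p^\theta$ and $k\ge p^{c}$ for fixed $\theta,c>0$, and that $\log(p/k^2)/\log\log p\to+\infty$. Then*
$$\frac{\mathrm{SDP}(k)}{k\sqrt{2\log(p/k^2)}}\to1\quad\text{in probability}.$$

The limit does not involve $p/n$. When $k=p^{1/2-o(1)}$ and $n=p^\theta$ with $\theta<1$, this improves the bound of order $k\sqrt{\log(2+p/k^2+p/n)}$ by a factor that tends to infinity.

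## 3 The Random Matrix Theory

In this section, $\omega_1,\dots,\omega_N$ are independent and uniform on the unit sphere of $R^d$, with $N\le p$ and $d\ge p^\theta/2$. Put $W_{ij}=\sqrt d\,\omega_i'\omega_j$ for $i\ne j$, and $W_{ii}=0$. For a function $f$, the matrix $f[W]$ has off-diagonal entries $f(W_{ij})$ and zero diagonal.

### 3.1 Review of Past Research

We use four standard facts.

**(F1)** The density of $W_{12}$ is proportional to $(1-w^2/d)_+^{(d-3)/2}$, and $P(|W_{12}|\ge w)\le2e^{-w^2/2}$. Hence $\|W\|_{\max}\le\sqrt{6\log p}$ with high probability, and each fixed moment of $\|W\|_{\max}$ is at most $L_p$.

**(F2)** Let $g_0,g_1,\dots$ be the orthonormal polynomials for the law of $W_{12}$, with positive leading coefficients. For fixed $l$, the coefficients of $g_l$ converge to those of the normalized Hermite polynomial as $d\to\infty$. The addition theorem [Dai 2013, Chapter 1] states that
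$$g_l(\sqrt d\,\omega'\tilde\omega)=h_l^{-1/2}\sum_{i=1}^{h_l}\psi_{li}(\omega)\psi_{li}(\tilde\omega),\qquad g_l(\sqrt d)=\sqrt{h_l}.$$
Here the $\psi_{li}$ are orthonormal spherical harmonics. The dimension $h_l$ increases with $l$, and $h_l\sim d^l/l!$ for fixed $l$.

**(F3)** For independent positive semidefinite random matrices $P_i$ of order at most $p$,
$$E\Big\|\sum_iP_i\Big\|\le2\Big\|\sum_iEP_i\Big\|+C\log p\cdot E\max_i\|P_i\|.$$
See [Tropp 2016]. The same inequality holds for at most $p$ independent rank-one positive operators on a Hilbert space [Rudelson 1999, Oliveira 2010].

**(F4)** For independent random vectors $(\xi_{i\alpha})_\alpha$ with at most $p^2$ coordinates, symmetrization gives
$$E\max_\alpha\Big|\sum_i(\xi_{i\alpha}-E\xi_{i\alpha})\Big|\le C\sqrt{\log p}\ E\max_\alpha\Big(\sum_i\xi_{i\alpha}^2\Big)^{1/2}.$$

### 3.2 Main Result

**Theorem 3.1.** *Let $t>0$ satisfy $\log\log p\ll t^2=O(\log p)$, and put $\nu=e^{-t^2/2}$. There is a deterministic $K=e^{o(t^2)}$ such that each statement below has probability $1-o(1)$. The $o(1)$ is uniform in $N$, $I$ and $J$.*

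*(a) For all $Y\succeq0$ with $\mathrm{tr}\,Y\le1$,*
$$\langle W,Y\rangle-t\|Y\|_{\rm off}\le K(1+\sqrt{N\nu}).$$

*(b) If $N\nu\ge1$, there is $Y\succeq0$ with trace one, nonnegative entries and $\|Y\|_{\rm off}\ge\sqrt{N\nu}/K$, whose off-diagonal entries vanish wherever $W_{ij}<t$.*

*(c) Let $I,J$ be given disjoint index sets, and let $U=1+\sqrt{|I|\nu}$. For all $Y\succeq0$ with $\mathrm{tr}\,Y\le1$,*
$$\sum_{i\in I,\,j\in J}\big(W_{ij}Y_{ij}-t|Y_{ij}|\big)\le K\sqrt{U^2+U\|Y_{JJ}\|_1}.$$

The proof uses the following lemma.

**Lemma 3.2.** *Let $f=\sum_lc_lg_l$ satisfy $|f(w)|\le C(1+|w|)^C$ for a fixed $C$. Put $\sigma^2=\sum_lc_l^2$ and $\gamma^2=\max_lc_l^2/h_l$. Then*
$$E\|f[W]\|\le L_p(1+\sigma\sqrt N+\gamma N). \tag{3.1}$$
*If $I,J$ are disjoint and $H$ is the $I\times J$ block of $f[W]$, then $H'H=|I|\Gamma+R$, where*
$$E\|\Gamma\|\le L_p(\sigma^2+N\gamma^2),\qquad E\|R\|_{\max}\le L_p(1+\sigma\sqrt{|I|}). \tag{3.2}$$

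### 3.3 Proof

**Proof of Lemma 3.2.** View $\phi_j(\omega)=f(\sqrt d\,\omega'\omega_j)$ as an element of $L^2$ of the sphere. Let $\Gamma$ be the Gram matrix of $(\phi_j)_{j\in J}$, so that $\|\Gamma\|=\|\sum_{j\in J}\phi_j\otimes\phi_j\|$. We have $\|\phi_j\|^2=\sigma^2$. By (F2), the operator $E\,\phi_j\otimes\phi_j$ has eigenvalues $c_l^2/h_l$. Now (F3) gives the first bound in (3.2).

By (F1), $E\|H\|_{\max}^2\le L_p$. Given $(\omega_j)_{j\in J}$, the rows of $H$ are independent and have second moment matrix $\Gamma$. Applying (F3) to the diagonal matrices $\mathrm{diag}(H_{ij}^2:j\in J)$ gives
$$E\max_{j\in J}\sum_{i\in I}H_{ij}^2\le2|I|\sigma^2+L_p. \tag{3.3}$$
The same bound holds with $I$ and $J$ exchanged. Moreover,
$$\sum_iH_{ij}^2H_{ij'}^2\le\|H\|_{\max}^2\sum_iH_{ij}^2.$$
So (F4), the Cauchy–Schwarz inequality and (3.3) give the second bound in (3.2).

Next apply (F3) conditionally to the outer products of the rows of $H$:
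$$E\|H\|^2\le2N\,E\|\Gamma\|+L_p\,E\max_i\sum_jH_{ij}^2\le L_p(1+N\sigma^2+N^2\gamma^2).$$
Finally, let $I$ be a uniformly random subset of $\{1,\dots,N\}$ and $J$ its complement. The average of the $I\times J$ block, padded with zeros, is $f[W]/4$. This proves (3.1). □

**Proof of Theorem 3.1.** Let $D$ be the largest $l$ with $h_l\le N$. By (F2), $D$ is bounded in terms of $\theta$. For $f=\sum c_lg_l$ with $L^2$ norm $\sigma$, put
$$\tilde f=f-\sum_{l\le D}c_lg_l .$$
Since $h_l>N$ for $l>D$, the function $\tilde f$ has $\gamma^2\le\sigma^2/N$. For both choices of $f$ below, Lemma 3.2 applies to $\tilde f$. With Markov's inequality it gives, with high probability,
$$\|\tilde f[W]\|\le L_p(1+\sigma\sqrt N). \tag{3.4}$$
Note that $L_p=e^{o(t^2)}$.

*Part (a).* Take $f(w)=\mathrm{sgn}(w)(|w|-t+1)_+$. Then $\sigma^2\le Ce^{-(t-1)^2/2}=e^{o(t^2)}\nu$. For $|w|\le\sqrt{6\log p}$,
$$|w-\tilde f(w)|\le t-1+\sum_{l\le D}|c_l||g_l(w)|\le t-1+L_p\sigma\le t.$$
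Thus, with high probability, for all $i\ne j$ and all $Y$,
$$W_{ij}Y_{ij}-t|Y_{ij}|\le\tilde f(W_{ij})Y_{ij}. \tag{3.5}$$
Sum over $i\ne j$ and use (3.4).

*Part (c).* Keep the same $f$, and let $H$ be the $I\times J$ block of $\tilde f[W]$. Write $Y_{ij}=\langle u_i,u_j\rangle$ for vectors with $\sum\|u_i\|^2\le1$. By (3.5), the sum in (c) is at most
$$\sum_{i\in I}\Big\langle u_i,\sum_{j\in J}H_{ij}u_j\Big\rangle\le\langle H'H,Y_{JJ}\rangle^{1/2}\le\big(|I|\,\|\Gamma\|+\|R\|_{\max}\|Y_{JJ}\|_1\big)^{1/2}.$$
Apply (3.2) and Markov's inequality.

*Part (b).* Take $f(w)=1\{w\ge t\}$ and $B=f[W]$. By (F1), $\sigma^2=P(W_{12}\ge t)=e^{o(t^2)}\nu$. The zeros of $g_0,\dots,g_D$ are bounded and $t\to\infty$, so $0\le c_l\le\sigma$ for $l\le D$. The addition theorem gives $g_l[W]\succeq-\sqrt{h_l}\,I\succeq-\sqrt N\,I$ for these $l$. Together with (3.4),
$$B=\tilde f[W]+\sum_{l\le D}c_l\,g_l[W]\succeq-\Lambda I,\qquad\Lambda=L_p(1+\sigma\sqrt N).$$

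The variables $B_{ij}$, $i<j$, are pairwise independent, and $N^2\sigma^2\to\infty$. By Chebyshev's inequality, $\sum_{i,j}B_{ij}\ge N^2\sigma^2/2$ with high probability. The matrix $Y=(I+B/\Lambda)/N$ then has $\|Y\|_{\rm off}\ge N\sigma^2/(2\Lambda)$, and it has all the required properties. □

## 4 Proof of Theorem 2.1

### 4.1 Some useful lemmas

The first lemma separates the selection step from the noise that drives the SDP.

**Lemma 4.1.** *There is a matrix $W$ as in Section 3, indexed by the non-anchors, with $d\in\{n-1,n-2\}$ and independent of all the scores $Q_j$, such that with high probability*
$$\max_{i\ne j}|G_{ij}-\lambda b_ib_j-W_{ij}|=o(1),\qquad\max_j|G_{jj}|\le L_p. \tag{4.1}$$
*For fixed $q<1$, with high probability $|S_0|=p^{1-q+o(1)}$ and $k_1\le p^{\kappa_++o(1)}$. If $\kappa>0$, then $k_1=p^{\kappa+o(1)}$.*

**Proof.** Condition on the anchor columns. Put $\bar x=\sum_le_lx_{j_l}$, which is $0$ if $m=0$. Let $P$ be the projection onto $\mathrm{span}(y,\bar x)$, and let $d$ be the codimension of this span.

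For a non-anchor $j$, write the noise column as $z_j=Pz_j+R_j\omega_j$, where $R_j\ge0$ and $\omega_j$ is a unit vector orthogonal to the span. The $\omega_j$ are independent and uniform, and they are independent of all pairs $(Pz_j,R_j)$. These pairs determine the scores, which proves the independence claim.

With high probability, $\|Pz_j\|\le L_p$ and $|R_j^2-d|\le L_p\sqrt n$ for all $j$. We have
$$x_i'x_j=n\mu(i)\mu(j)+\mu(i)y'z_j+\mu(j)y'z_i+(Pz_i)'Pz_j+R_iR_j\,\omega_i'\omega_j .$$
Dividing by $\sqrt n$ and using $\eta\le L_pn^{-1/4}$ gives (4.1).

The counts are immediate for $q=0$, so let $q>0$ and $a=2m+1$. Put $T_j^\circ=(R_j^2-d)/\sqrt{2d}$. For $m\ge1$, put $\xi_j=\bar x'z_j/\|\bar x\|$, which is $N(0,1)$ and independent of $T_j^\circ$. For $m=0$, omit the terms in $\xi_j$.

With high probability, $y'\bar x=m\eta n+O(L_p\sqrt n)$ and $\|\bar x\|^2=mn+O(L_p\sqrt n)$. Hence, uniformly in $j$,
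$$\sqrt a\,Q_j=\lambda b_j^2/\sqrt2+T_j^\circ+\big|\sqrt2\,m\lambda b_j+\sqrt{2m}\,\xi_j\big|+o(1).$$
Let $\zeta_j^\pm=(T_j^\circ\pm\sqrt{2m}\,\xi_j)/\sqrt a$. Up to $o(1)$, the variable $Q_j-\sqrt{a/2}\,\lambda b_j^2$ is at most $\max(\zeta_j^+,\zeta_j^-)$. It is also at least one of the two, with the sign determined by $b_j$.

By Cramér's moderate deviation theorem,
$$P\big(\zeta_j^\pm\ge w\sqrt{2\log p}\big)=p^{-w_+^2+o(1)}\quad\text{for fixed }w.$$
Also $\sqrt{a/2}\,\lambda\sim\sqrt{2ar\log p}$. Independence over $j$ and binomial concentration now give the counts. □

For a feasible $Y$, let $Y_0$ and $Y_1$ be its principal blocks on $S_0$ and $S_1$. Then
$$F_t(Y)=F_t(Y_0)+F_t(Y_1)+C_t(Y),\qquad C_t(Y)=2\sum_{i\in S_1,\,j\in S_0}\big(G_{ij}Y_{ij}-t|Y_{ij}|\big).$$
Let $V$ be the optimal value in Step 2. Let $V_i\ge0$ be the maximum of $F_t$ over positive semidefinite matrices on $S_i$ with trace at most one. By homogeneity, $F_t(Y_i)\le V_i\,\mathrm{tr}\,Y_i$, and $V\ge V_i$ whenever $V_i>0$. Write $Y^*=b_{S_1}b_{S_1}'/k_1$.

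**Lemma 4.2.** *Fix an admissible $(q,s)$ and $\epsilon>0$, and put $u=(\kappa-s)_+/2$. With high probability, the following hold for all tunings in some neighborhood of $(q,s)$, with all exponents evaluated at $(q,s)$.*

1. *$p^{v_0-\epsilon}\le V_0\le p^{v_0+\epsilon}$ and $V_1\le p^{(v_1)_++\epsilon}$.*
2. *If $v_1>0$ and $s\ne2r$, then $V_1\ge p^{v_1-\epsilon}$ and $k_1\ge p^{\kappa-\epsilon}$.*
3. *$C_t(Y)\le p^{u+\epsilon}+p^{u/2+\epsilon}\|Y_0\|_1^{1/2}$ for every feasible $Y$.*
4. *If $s<2r$ and $\kappa>0$, then $F_t(Y_1)\le(\lambda-t)\,b'Yb+o(k_1)$ for every feasible $Y$, and $F_t(Y^*)=(\lambda-t)k_1+o(k_1)$.*

**Proof.** First fix the tuning and condition on the scores. In every use of Theorem 3.1 below, the squared threshold is of order $\log p$, so $K=p^{o(1)}$. The diagonal of $G$ contributes at most $L_p$ in absolute value.

*The useless block.* Here $G_{ij}=W_{ij}+o(1)$. Theorem 3.1(a) at threshold $t-1$ gives $V_0\le p^{v_0+o(1)}$. The matrix in Theorem 3.1(b) at threshold $t+2$ satisfies
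$$F_t(Y)\ge\|Y\|_{\rm off}-L_p\ge p^{v_0-o(1)}.$$

*The useful block, $s>2r$.* Conjugate by $\mathrm{diag}(b_j:j\in S_1)$, which preserves the law of $W$ on this block. We may then assume that $G_{ij}=\lambda+W_{ij}+o(1)$. Since $\lambda Y_{ij}\le\lambda|Y_{ij}|$, Theorem 3.1(a) at threshold $t-\lambda-1$ gives $V_1\le p^{(v_1)_++o(1)}$. If $v_1>0$, the nonnegative matrix in Theorem 3.1(b) at threshold $t-\lambda+2$ gives $V_1\ge p^{v_1-o(1)}$.

*The useful block, $s\le2r$.* We have $\|Y_1\|_1\le k_1$, so $V_1\le L_pk_1$. Since $|Y_{ij}|\ge b_ib_jY_{ij}$, (4.1) gives
$$F_t(Y_1)\le(\lambda-t)\,b'Yb+\|W_{S_1S_1}\|+o(k_1)+L_p .$$
At $Y^*$ we have $|Y^*_{ij}|=b_ib_jY^*_{ij}$, so the matching lower bound holds with the same error terms. By (3.1) with $f(w)=w$, with high probability
$$\|W_{S_1S_1}\|\le L_p\big(1+\sqrt{k_1}+k_1/\sqrt d\big). \tag{4.2}$$
If $\kappa>0$, this is smaller than $k_1$ by a power of $p$. If also $s<2r$, then $\lambda-t\to\infty$, and statements 4 and 2 follow.

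*The cross term.* Apply Theorem 3.1(c) at threshold $t-1$, with $I=S_1$ and $J=S_0$.

*Uniformity.* The quantities $k_1$, $V_0$, $V_1$ and $\|W_{S_1S_1}\|$ are nonincreasing in $q$ and $s$. A bound as in statement 3 remains valid when $q$ or $s$ increases. It therefore suffices to apply the bounds above at the lowest and highest corners of a small box around $(q,s)$.

The exponents are continuous except for $v_1$ at $s=2r$. There only the upper bound is claimed, and $v_1$ is continuous from the left. For a small enough box, (4.2) at the lowest corner is $o(k_1)$ throughout the box. □

### 4.2 Proof of Theorem 2.1

Put
$$v=\max(v_0,v_1)>0,\qquad v'=\max\big\{u,\ \min(v_0,(v_1)_+)\big\}.$$
If $u>0$, then $v_1>(\kappa-s)/2=u$. Hence $v'<v$ in all three cases of the theorem. Fix any $0<\epsilon\le(v-v')/10$ and work on the event of Lemma 4.2. After shrinking the neighborhood, we may also use the lemma with $t-1$ and $t-2$ in place of $t$.

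Let $Y$ be feasible with $F_t(Y)\ge0$. We have $F_t(Y_0)\le F_{t-1}(Y_0)+1-\|Y_0\|_1$. So Lemma 4.2 gives
$$0\le F_t(Y)\le2p^{v+\epsilon}+1-\|Y_0\|_1+p^{v'+\epsilon}+\tfrac12\big(p^{v'+2\epsilon}+\|Y_0\|_1\big).$$
It follows that $\|Y_0\|_1\le5p^{v+\epsilon}$, and then that $C_t(Y)=O(p^{v-7\epsilon/2})$ or smaller.

Let $*\in\{0,1\}$ be the index with $v_*=v$. The other block contributes at most $p^{v'+\epsilon}$. Hence
$$F_t(Y)\le F_t(Y_*)+p^{v-3\epsilon}\qquad\text{whenever }F_t(Y)\ge0. \tag{4.3}$$

*Weight and value.* For a maximizer, (4.3) yields
$$V_*\le V\le V_*\,\mathrm{tr}\,\hat Y_*+p^{v-3\epsilon},\qquad V_*\ge p^{v-\epsilon}.$$
So $\mathrm{tr}\,\hat Y_*\ge1-p^{-2\epsilon}$, which proves the claims on $\pi(\hat Y)$. We also obtain $p^{v-\epsilon}\le V\le2p^{v+\epsilon}$. Since $\epsilon$ can be arbitrarily small, this proves the claim on the value.

*Diagonal entries.* The same upper bound on the value holds at penalty $t-1$. Since $F_{t-1}(\hat Y)=V+\|\hat Y\|_{\rm off}$,
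$$\|\hat Y\|_1\le3p^{v+\epsilon}. \tag{4.4}$$
Write $\hat Y_{ij}=\langle u_i,u_j\rangle$. For suitable signs,
$$\sum_i|\hat Y_{ij}|=\Big\langle u_j,\sum_i\pm u_i\Big\rangle\le\big(\hat Y_{jj}\|\hat Y\|_1\big)^{1/2}.$$
Deleting row and column $j$ therefore shows that
$$V\le(1-\hat Y_{jj})V+L_p\big(\hat Y_{jj}\|\hat Y\|_1\big)^{1/2}.$$
Thus $\hat Y_{jj}\le L_p\|\hat Y\|_1/V^2\le L_pp^{-v+3\epsilon}$.

*Overlap.* In case (c), $\kappa\ge2v$. So (4.4) gives $\mathrm{ov}(\hat Y)\le\|\hat Y\|_1/k_1\le3p^{-v+2\epsilon}$.

In case (b), $k_1\ge p^{v-\epsilon}$. Combining (4.3) with statement 4 of Lemma 4.2 shows that, for every feasible $Y$,
$$F_t(Y)\ge F_t(Y^*)\quad\Longrightarrow\quad\mathrm{ov}(Y)\ge1-o(1). \tag{4.5}$$
This applies to $\hat Y$. □

## 5 Discussion

On the linear piece of the phase diagram, the gains from the different steps add up. Success requires $(a+1)r>\beta-1/2$. The $\chi^2$-scores contribute $r$, the SDP contributes another $r$, and each anchor contributes $2r$.

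On the curved piece, the optimal tuning takes a penalty larger than the mean entry $\lambda$ of the useful block. An analysis that measures only the distance from $\hat Y$ to $\mu\mu'/\|\mu\|^2$ would count this regime as a failure, although it gives consistent clustering when $\beta<1-\theta/2$.

Theorem 2.3 is a lower bound for the procedures of Section 1.2, and not for all polynomial-time methods. It does not treat penalties with $s=0$ or tunings with $q+s\ge1$. For $m\ge1$, it concerns anchors chosen independently of the noise, and not the best outcome of a search over anchors. The tuning in Theorem 2.2 depends on $(\beta,r)$. We leave open whether a rule of Higher Criticism type can choose it.

## 6 Proofs

### 6.1 The ideal tuning

**Lemma 6.1.** *If $r>\rho_a(\beta)$, some admissible tuning with $s\ne2r$ has $v_1>v_0$. If $r<\rho_a(\beta)$, every admissible tuning has $v_1<v_0$.*

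**Proof.** Put
$$x=\sqrt{1-\beta},\qquad r_1=\frac{1-2x^2}{2a+2},\qquad r_2=\frac{(1-x)^2}{a+2},\qquad r_3=\frac1{4a+2}.$$
The function $2\kappa(q)+q$ increases on $[0,4ar]$ and attains its global maximum $2x^2+2ar$ at $q=4ar$. By the triangle inequality in the plane,
$$(\sqrt q-\sqrt{ar})_+^2+(\sqrt s-\sqrt{2r})_+^2\ge\big(\sqrt{q+s}-\sqrt{(a+2)r}\big)_+^2. \tag{6.1}$$

*Sufficient conditions.* If $r_1<r\le r_3$, take $q=4ar$ and $s$ slightly below $2r$. This tuning is admissible, and $2(v_1-v_0)$ is close to $(2a+2)(r-r_1)>0$.

If $r>r_2$, take $(q,s)=h\cdot(a,2)/(a+2)$ and let $h\uparrow1$, so that $v_0\to0$. When $(a+2)r<1$, eventually $s>2r$ and
$$2v_1\to x^2-\big(1-\sqrt{(a+2)r}\big)^2>0.$$
Otherwise $s<2r$ and $v_1=x^2>0$.

*Necessary conditions.* Suppose that $r<r_2$ and that an admissible tuning has $v_1\ge v_0$.

If $s>2r$, then (6.1) with $h=q+s$ gives $h-(\sqrt h-\sqrt{(a+2)r})_+^2\ge\beta$. The left side increases with $h$. Taking $h=1$ gives $r\ge r_2$, a contradiction. So $s\le2r$ and $2\kappa(q)+q\ge1-2r$, which forces $r\ge r_1$.

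Suppose in addition that $r>r_3$. Then $0<1-2r<4ar$, and we claim that $\kappa(1-2r)\ge0$. For $q\le1-2r$, this follows from the monotonicity of $2\kappa(q)+q$. For larger $q$, it follows from $\kappa(1-2r)\ge\kappa(q)\ge v_0$. Now (6.1) at the point $(1-2r,2r)$ gives $r\ge r_2$, again a contradiction.

We conclude that $v_1\ge v_0$ requires either $r\ge r_2$ or $r_1\le r\le r_3$.

*Comparison of the conditions.* The difference $r_2-r_1$ has the sign of
$$P(x)=(4a+6)x^2-(4a+4)x+a,$$
whose larger root is $x_a=\sqrt{1-\beta_a}$. Put $x_*=\sqrt{ar_3}$. Then $r_1\le r_3$ if and only if $x\ge x_*$.

Apply (6.1) with $r=r_3$ and $(q,s)=(4ar_3,2r_3)$. It shows that $r_2\le r_3$ for $x\ge x_*$. In particular, $P(x_*)\le0$. There are three cases.

- If $x\ge x_a$, then $r_1\le r_2\le r_3$, and the threshold is $r_1$.
- If $x_*\le x<x_a$, then $r_2\le r_1$, and the threshold is $r_2$.
- If $x<x_*$, then $[r_1,r_3]$ is empty, and the threshold is $r_2$.

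In each case the threshold equals $\rho_a(\beta)$. □

### 6.2 The clustering step

**Lemma 6.2.** *With high probability, the following hold for all $J$ with $|J|=M$.*

1. *$\mathcal N(J)$ contains at most $2M$ useless features.*
2. *If all features in $J$ are useful, then $|\mathcal N(J)|\ge k-M$.*
3. *If all features in $J$ are useless, then $|\mathcal N(J)|\le2M$.*

**Proof.** Use Lemma 4.1 with $m=0$. Call $j\notin J$ *exceptional* if $\sum_{i\in J}W_{ij}^2\ge M\sqrt{\log p}/2$.

By (F1), with high probability the Gram matrix of $(\omega_i)_{i\in J}$ has norm at most $2$ for every $J$. Fix $J$ and condition on vectors $(\omega_i)_{i\in J}$ with this property. Let $\Pi$ project onto their span. Then $\sum_{i\in J}W_{ij}^2\le2d\|\Pi\omega_j\|^2$.

Jensen's inequality, applied to the radius of a Gaussian vector, gives $E\exp(d\|\Pi\omega_j\|^2/4)\le2^{M/2}$. So the indices $j\notin J$ are exceptional independently, each with probability at most
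$$2^{M/2}e^{-M\sqrt{\log p}/16}\le p^{-3}$$
for large $p$. The chance of $M$ or more exceptional indices is at most $p^{-2M}$. A union bound covers all of the at most $p^M$ sets $J$.

Now let $j$ be non-exceptional. By (4.1), $j\notin\mathcal N(J)$ if $b_ib_j=0$ for all $i\in J$. Since $\lambda^2\gg\sqrt{\log p}$, we have $j\in\mathcal N(J)$ if $|b_ib_j|=1$ for all $i\in J$. The three statements follow. □

### 6.3 Proof of Theorem 2.2

Take the tuning of Lemma 6.1. By Theorem 2.1, with high probability $\pi(\hat Y)\ge1-p^{-c}$ and $\max_j\hat Y_{jj}\le p^{-c}$. The $M$ draws are therefore distinct and useful with high probability. Then Lemma 6.2 gives $|\mathcal N(J)|\ge k-M$.

If the anchors are unknown, try all of the at most $(2p)^m$ choices of anchors and signs. Among the resulting sets $J$ of size $M$, keep one with the largest $\mathcal N(J)$. A correct choice is among those tried. In either case, the final set $\mathcal N$ has at least $k-3M$ useful features and at most $2M$ useless ones.

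Write $X_{\mathcal N}=y\mu_{\mathcal N}'+Z_{\mathcal N}$. The signal has norm at least $\eta\sqrt{n(k-3M)}$. The noise on all $k$ useful columns has norm $O(\sqrt n+\sqrt k)$, and every noise column has norm $O(\sqrt n)$. Hence $\|Z_{\mathcal N}\|=O(\sqrt k+\sqrt{Mn})$. The squared ratio of noise to signal is
$$O\Big(\frac1{n\eta^2}+\frac M{k\eta^2}\Big)=o(1)\qquad\text{for }\beta<1-\theta/2 .$$
By Wedin's theorem, the leading left singular vector is within $o(1)$ of $\pm y/\sqrt n$. Each wrong sign contributes at least $c_0^2/n$ to the squared distance. Hence $\mathrm{Hamm}(\hat\ell)\to0$. □

### 6.4 Proof of Theorem 2.3

By Lemma 6.1, $v_1<v_0$ throughout $\mathcal K$. Cover $\mathcal K$ by finitely many of the neighborhoods in Theorem 2.1. This gives $\pi(\hat Y)\le p^{-c}$ and $\max_j\hat Y_{jj}\le p^{-c}$ uniformly on $\mathcal K$. With high probability the draws are then distinct and useless, so $|\mathcal N(J)|\le2M$.

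It follows that $\hat\ell=\mathrm{sgn}(Xw)$ for a unit vector $w$ with at most $2M$ nonzero entries. For a fixed such $w$, the average $n^{-1}\sum_i\ell_i\,\mathrm{sgn}((Xw)_i)$ has mean
$$n^{-1}\sum_i\big[2\Phi(|y_i|\,\mu'w)-1\big],$$
where $\Phi$ is the standard normal distribution function. This mean is at most $\eta\sqrt{2M}=o(1)$ in absolute value.

These vectors $w$ produce at most $e^{O(M\log p)}$ sign patterns on $n$ points. By symmetrization, the averages differ from their means by $O_P(\sqrt{M\log p/n})$, uniformly in $w$. Hence $n^{-1}\hat\ell'\ell\to0$, which means that $\mathrm{Hamm}(\hat\ell)\to1/2$. □

### 6.5 Proof of Theorem 2.4

Take $a=0$ and put $s_0=2\beta-1$.

Suppose that $r>\beta-1/2$, and choose $s_0<s<\min(2r,1)$. Then case (b) of Theorem 2.1 applies. The matrix $Y^*=bb'/k$ is feasible for (2.2), and $\|Y^*\|_{\rm off}=k-1\ge\|\hat Y\|_{\rm off}$. So $F_t(\hat Y)\ge F_t(Y^*)$, and (4.5) gives the claim.

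Now suppose that $r<\beta-1/2$. Then $s_0>2r$, and at $s=s_0$ we have $v_1\le(1-\beta)/2<1-\beta=v_0$. Write $V(t)$ for the penalized value. The matrix $I/p$ satisfies the $\ell_1$ constraint strictly. By Lagrangian duality, $\hat Y$ therefore maximizes $F_{\hat t}$, where $\hat t$ minimizes
$$V(t)+(k-1)t,\qquad t\ge0 .$$

The function $V$ is nonincreasing and at least $-L_p$. By Theorem 2.1, $V=o(k)$ for fixed $s$ slightly above $s_0$. For fixed $s$ slightly below $s_0$, $V$ exceeds $k$ by a power of $p$. Hence $\hat t^{\,2}/(2\log p)\to s_0$ in probability. Theorem 2.1(a) holds uniformly near $s_0$, so $\pi(\hat Y)\to0$. □

### 6.6 Proof of Theorem 2.5

Take $d=n$ and $\omega_j=x_j/\|x_j\|$. As in Lemma 4.1, with high probability $G_{ij}=W_{ij}+o(1)$ uniformly in $i\ne j$, and $|G_{jj}|\le L_p$. Put $t_0=\sqrt{2\log(p/k^2)}$ and fix $0<\epsilon<1$.

At $t=(1+\epsilon)t_0$ we have $\sqrt{p\nu}\le ke^{-\epsilon t_0^2/2}$. Theorem 3.1(a) gives
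$$\mathrm{SDP}(k)\le(t+o(1))k+K(1+\sqrt{p\nu})+L_p=(t+o(1))k .$$

At $t=(1-\epsilon)t_0$ we have $\sqrt{p\nu}\ge ke^{\epsilon t_0^2/4}$. So the matrix in Theorem 3.1(b) has $\|Y\|_{\rm off}\ge k$. Mix it with $I/p$ so that its off-diagonal norm is exactly $k-1$. The result is feasible for (2.2) and has value at least $(k-1)(t-o(1))-L_p$. Since $\epsilon$ is arbitrary, the theorem follows. □
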